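\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Hz}{\mathcal{H}_0}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{hyp}{Hypothesis}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{B\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\begin{document}
\title{\bf The Power and Limits of Regularization in Quantum Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many copies regularization can save in quantum state tomography when the measurement is arbitrary and nothing is assumed about the state. First, for every POVM in dimension $d$, an unbiased linear regression reaches worst-case trace-norm error $\eps$ with at most $C(1+\eps^2d)^2$ times as many copies as the best estimator of any kind. Next, this factor is shown to be sharp for all $d$ and all $\eps\le1/100$. In particular, a regression whose penalty is computed from the data can save a factor of order $d^2$, with no assumption on the rank. When measurements are chosen adaptively from an arbitrary family, the sharp factor is $(1+\eps^2d)^4$. Finally, under the standard hardness hypothesis for tensor principal component analysis, every polynomial-time estimator needs polynomially more copies than the optimum for some POVMs, although the state space is convex and the log-likelihood is concave.
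\end{abstract}

\section{Introduction}
Quantum processors and communication links can be trusted only as far as the states they produce can be verified, and tomography is the basic tool for doing so. In a laboratory the available measurements are dictated by the hardware, and they may be far more sensitive to some features of the state than to others. The experimenter remains free to choose how the data are processed, and needs to know how much that choice can matter.

The number of copies needed to learn a $d$-dimensional state to trace-norm error $\eps$ is known for several particular classes of measurements. It is of order $d^3/\eps^2$ for unrestricted single-copy measurements, adaptive or not \cite{chen23}, and it is $10^q/\eps^2$ up to a factor $\sqrt q$ for single-qubit measurements on $q$ qubits \cite{acharya}. For a general measurement, the existing theory rests on variances and Fisher information \cite{scott,zhu}. Chen, Gong and Zhou \cite{cgz} recently proved that Fisher information determines the cost of estimating a list of observables once the target error is small enough. Such results do not cover moderate accuracy, which is where regularization should be useful.

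Linear regression is a standard way to process the data, for fixed \cite{qi13} and adaptive \cite{qi17} measurements. Mu, Qi, Petersen and Shi \cite{mu} asked what regularization adds to it for an arbitrary measurement. They showed that a suitable $\ell_2$ penalty lowers the mean-square error of the best linear unbiased estimate, and they tuned its gain from the data. Large savings from regularization or positivity are known for states of low rank \cite{gross,kalev,guta}, and large savings from adaptivity are known for structured families of states \cite{goldar}. In the opposite direction, linear estimates are nearly optimal on many centrally symmetric parameter sets \cite{jn}. None of these results tells us whether a substantial saving is possible on the whole state space, or how large it can be.

In this paper, we answer that question up to absolute constants. We establish the following results.
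\begin{itemize}
\item For every POVM, no estimator saves more than a factor $C(1+\eps^2d)^2$ in copies over unbiased linear regression. For suitable POVMs this factor is attained by a two-stage regularized regression. At constant accuracy the saving is of the order of the number of parameters.
\item For every family of POVMs, adaptivity and regularization together save at most $C(1+\eps^2d)^4$, and this is also attained. Thus $\eps\asymp d^{-1/2}$ is the exact threshold below which Fisher information governs all single-copy experiments.
\item If tensor principal component analysis is hard, then for any $a>0$ no polynomial-time estimator comes within a factor $d^{1/8-a}$ of the optimal number of copies for all POVMs.
\end{itemize}
The first two results are unconditional. The extremal measurements are constructed for the purpose and are badly conditioned. For symmetric measurements we show that regularization saves only a constant factor as soon as $\eps\le c/\sqrt{\log d}$.

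The paper proceeds as follows. Section~\ref{s2} sets up the model and the linear benchmark. Section~\ref{s3} states the sharp bounds, and Section~\ref{s4} treats computational cost. Section~\ref{s5} gives two examples and Section~\ref{s6} concludes. Proofs are in Appendix~A and technical lemmas in Appendix~B.

\section{Problem Definition and Preliminaries}\label{s2}
\subsection{The Regression Model}
Let $\St$ be the set of density matrices on $\mathbb C^d$, $d\ge2$, and let $\Hz$ be the real space of traceless Hermitian matrices. We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

A POVM $E=\{E_o\}$ is a finite set of nonzero positive semidefinite matrices summing to $I$. On a state $\rho$ it gives outcome $o$ with probability $p_o(\rho)=\tr(E_o\rho)$. If $\theta$ lists the coordinates of $\rho$ in an orthonormal basis, the frequencies $y=(y_o)$ observed on $n$ copies obey $y=\mathbf A\theta+e$ with $\E e=0$. The estimate of \cite{mu} minimizes
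\begin{equation}\label{ridge}
(y-\mathbf A\theta)^\top\mathrm W(y-\mathbf A\theta)+\gamma|\theta|^2
\end{equation}
under the trace constraint. We call an estimate \emph{linear} if it is a Hermitian-valued affine function of $y$. This includes \eqref{ridge} for every fixed $\mathrm W$ and $\gamma$. Data-dependent weights or penalties, and the positivity constraint, give nonlinear estimates.

\subsection{Worst-Case Risks}
Let $\M$ be a family of POVMs. A single POVM is regarded as a family with one member. Define
\[
R_n(\M)=\inf\ \sup_{\rho\in\St}\E\|\widehat\rho-\rho\|_1 ,
\]
where the infimum is over all estimators and all rules, possibly adaptive and randomized, that choose a member of $\M$ for each of $n$ copies.

A \emph{mixture} of $\M$ is the POVM that draws a member from a fixed finitely supported distribution and records both the member and its outcome. Let $R^\lin_n(\M)$ be the same infimum restricted to one mixture and a linear estimate. Let $N(\M,\eps)$ and $N^\lin(\M,\eps)$ be the least $n\ge1$ for which the respective risk is at most $\eps$. The object of this paper is the ratio $N^\lin/N\ge1$.

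We assume throughout that $\M$ is \emph{complete}, meaning that some mixture distinguishes all states. Otherwise a nonzero $X\in\Hz$ is invisible to $\M$. Its normalized positive and negative parts are then indistinguishable, and $R_n\ge1$ for all $n$.

\subsection{The Noise Level}
Put $\St_+=\{\sigma\in\St:\sigma\ge I/(2d)\}$. For $\sigma\in\St_+$, the Fisher information of $E$ is the quadratic form
\[
F_{E,\sigma}(X)=\sum_o\frac{(\tr E_oX)^2}{p_o(\sigma)},\qquad X\in\Hz .
\]
For $\tau\in\St_+$ we use the Euclidean norm
\begin{equation}\label{bures}
\|X\|_\tau^2=\max_{L=L^\dagger}\{2\tr XL-\tr\tau L^2\}.
\end{equation}
The maximizer solves $\tau L+L\tau=2X$. For every Hermitian $L$ we have $\tr XL\le\|X\|_\tau(\tr\tau L^2)^{1/2}$, so $\|X\|_1\le\|X\|_\tau$. If $F$ is a positive definite form on $\Hz$ and $\{X_i\}$ is any $F$-orthonormal basis, set
\[
\nu(F)^2=\min_{\tau\in\St_+}\sum_i\|X_i\|_\tau^2 .
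\]
Set $\nu(F)=\infty$ for singular $F$. The \emph{noise level} of $\M$ is
\[
\Gamma(\M)=\sup_{\sigma\in\St_+}\ \inf_{\text{mixtures }E}\nu(F_{E,\sigma}).
\]
It is a worst-case Cram\'er--Rao bound adapted to the trace norm.

\subsection{Linear Estimates}
Two preliminary facts fix the benchmark. The first is a minimax form of the Gauss--Markov theorem. The second shows that bias is of little use to a linear estimate.

\begin{prop}\label{p1}
For all $n$, $R_n^\lin(\M)\le\sqrt2\,\Gamma(\M)/\sqrt n$, even if only unbiased estimates are allowed.
\end{prop}

\begin{prop}\label{p2}
If a linear estimate has worst-case error at most $\eps\le1/4$, then some unbiased linear estimate from the same data has worst-case error at most $8\eps$.
\end{prop}

\section{Regularized Regressions}\label{s3}
By Proposition~\ref{p2}, any large saving has to come from nonlinear processing. In this section we find how large it can be.

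\subsection{A Universal Limit}
\begin{thm}\label{t1}
For every complete POVM $E$ and every $0<\eps\le1/100$,
\[
N(E,\eps)\ge\frac{c\,\Gamma(E)^2}{\eps^2(1+\eps^2d)^2}.
\]
Consequently $N^\lin(E,\eps)\le C(1+\eps^2d)^2N(E,\eps)$.
\end{thm}

\begin{rem}
With $U=\Gamma(E)/\sqrt n$, Theorem~\ref{t1} and Proposition~\ref{p1} give, for every sample size,
\[
c\min\{U,\ (U/d)^{1/3},\ 1\}\le R_n(E)\le\sqrt2\,U .
\]
The proof of the lower bound uses only the sum of the Fisher forms of the $n$ measurements. It therefore also holds for any schedule fixed in advance, such as the separate binary measurements of \cite{mu}, with $E$ the mixture in the same proportions.
\end{rem}

\subsection{A Regression Attaining the Limit}\label{s32}
\begin{thm}\label{t2}
For every $d$ and every $0<\eps\le1/100$ there is a complete POVM $E$ with
\[
N^\lin(E,\eps)\ge c(1+\eps^2d)^2N(E,\eps).
\]
\end{thm}

We describe the measurement and the estimator here. The \emph{test} of a Hermitian $O$ with $\|O\|_\infty\le1$ is the POVM $\{(I\pm O)/2\}$. Its outcome $\pm1$ has mean $\tr\rho O$. Split $d=r+m$ with $r\asymp\eps^2d$. Let $G:\R^D\to\R^{r\times m}$ be the random isometry of Lemma~\ref{lG}, with $D=\lfloor c_0rm\rfloor$. Write
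\begin{equation}\label{split}
\rho=\begin{bmatrix}A&Z\\Z^\dagger&B\end{bmatrix}=\rho_\perp+\Lambda(x),\qquad
\Lambda(x)=\begin{bmatrix}0&G(x)\\G(x)^\top&0\end{bmatrix},
\end{equation}
where $\rho_\perp$ is orthogonal to the range of $\Lambda$.

The \emph{strong tests} are the tests of an orthonormal basis of the orthogonal complement of that range in $\Hz$. For a unit vector $v$, the \emph{weak test} along $v$ is the test of $\eta\Lambda(v)/2$. Its mean is $\eta\ip vx$, where $\eta>0$ is small. With probability $1/2$ the POVM $E$ performs a uniformly random strong test. Otherwise it performs the weak test along a uniformly random coordinate axis.

The estimator has two stages. Half of the copies determine $\rho_\perp$ almost exactly, because $\eta$ is small. This gives $B$ and the matrix $Z_0$ in $Z=Z_0+G(x)$. Let $\Pi$ be the spectral projector of $B$ for eigenvalues above $2/(c_0m)$, and put $\Pi^\perp=I-\Pi$. Let $x^*$ minimize $\|(Z_0+G(x))\Pi^\perp\|_2$. Let $P$ be the spectral projector of the form $x\mapsto\|G(x)\Pi^\perp\|_2^2$ for eigenvalues at most $1/2$. From the least squares estimate $\widehat x^{\rm LS}$ on the other half, compute
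\begin{equation}\label{est}
\widehat x=\lim_{\gamma\to\infty}\argmin_x\big\{|\widehat x^{\rm LS}-x|^2+\gamma|(I-P)(x-x^*)|^2\big\}
=P\widehat x^{\rm LS}+(I-P)x^* .
\end{equation}

\begin{rem}
Positivity forces $Z$ to be small wherever $B$ is small. For a random $G$, this leaves only $O(\eps^{-2})$ of the $D\asymp\eps^2d^2$ weak directions to be measured, whatever the state. Which directions remain depends on the state, so the penalty has to be learned from the data.
\end{rem}

\subsection{Adaptive Measurements}
\begin{thm}\label{t3}
Let $0<\eps\le1/100$. Every complete family $\M$ satisfies
\[
N(\M,\eps)\ge\frac{c\,\Gamma(\M)^2}{\eps^2(1+\eps^2d)^4},\qquad
N^\lin(\M,\eps)\le C(1+\eps^2d)^4N(\M,\eps).
\]
For every $d$ there is a complete family with $N^\lin(\M,\eps)\ge c(1+\eps^2d)^4N(\M,\eps)$.
\end{thm}

\begin{rem}
By Theorem~\ref{t1}, every mixture $E$ of the extremal family has $N(E,\eps)\ge c(1+\eps^2d)^2N(\M,\eps)$. Thus adaptivity alone can save a factor of order $d^2$ in worst-case trace-norm tomography. For unrestricted single-copy measurements it saves only a constant \cite{chen23}.
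\end{rem}

\subsection{Symmetric Measurements}
Call $\M$ \emph{symmetric} if it is invariant, up to relabeling outcomes, under conjugation by a finite irreducible group of unitaries. Put $\Gamma_0^2=\inf_E d\tr F_{E,I/d}^{-1}$. Here $E$ ranges over mixtures, and the form is written in a Frobenius-orthonormal basis.

\begin{prop}\label{p3}
If $\M$ is complete and symmetric and $\eps\le c/\sqrt{\log d}$, then
\[
c\,\Gamma_0^2/\eps^2\le N(\M,\eps)\le N^\lin(\M,\eps)\le\lceil\Gamma_0^2/\eps^2\rceil .
\]
\end{prop}

\begin{rem}\label{rclass}
If all states are required to be diagonal, then $N^\lin\le CN$ for $\eps\le c/\sqrt{\log d}$ without any symmetry (see Appendix~A.4). The savings in the range $d^{-1/2}\ll\eps\ll(\log d)^{-1/2}$ are therefore a quantum effect.
\end{rem}

\section{The Computational Cost of Optimal Regularization}\label{s4}
The estimate \eqref{est} is easy to compute, but it is tailored to one measurement. One would like a single efficient procedure that is nearly optimal for every POVM. We show that such a procedure would contradict the following hypothesis. Algorithms may use real arithmetic and Gaussian random numbers.

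\begin{hyp}\label{h1}
Fix $a>0$. Let $g$ be uniform on $\{\pm D^{-1/2}\}^D$ and let $W$ have $D^5$ independent standard normal entries. No randomized polynomial-time algorithm, given $g^{\otimes5}+D^{-5/4+a}W$, finds a unit vector $\widehat g$ with $|\ip{\widehat g}g|\ge1/2$ with probability at least $1/4$ for all large $D$.
\end{hyp}

This is the order-five case of the usual conjecture on tensor principal component analysis \cite{mr}. See \cite{kwb,bb} for the evidence behind it.

\begin{thm}\label{t4}
Assume Hypothesis~\ref{h1}. There is an absolute constant $\eps_1>0$ such that the following holds for all fixed $\eps>0$ and $0<a<1/8$. No randomized algorithm, running in time polynomial in $d$, $n$ and the number of outcomes, takes an arbitrary POVM $E$ together with $n$ of its outcomes and has worst-case error at most $\eps_1$ whenever
\[
n\ge d^{1/8-a}\,N(E,\eps).
\]
\end{thm}

\begin{rem}
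The theorem covers maximum likelihood, least squares under the positivity constraint, and every penalty and tuning rule that can be run in polynomial time. Time is measured against the dimension $d$, so the obstacle is not the size of the density matrix. Hardness was known for other tomographic tasks, such as computing optimal error regions \cite{suess}. We know of no earlier gap between statistical and computational sample complexity for estimating an unrestricted state.
\end{rem}

\section{Examples}\label{s5}
\subsection{Pauli Measurement Bases}
\begin{exam}
Measure each of $q$ qubits in a random Pauli basis. The case $q=2$ is the first example of \cite{mu}. The normalized Pauli strings diagonalize $F_{E,I/d}$, and a string of weight $w$ has eigenvalue $d\,3^{-w}$. Hence $\Gamma_0^2=\sum_{w\ge1}\binom qw9^w=10^q-1$. By Proposition~\ref{p3}, both $N$ and $N^\lin$ are of order $10^q/\eps^2$ for $\eps\le c/\sqrt q$. Here regularization can help on particular states, but it cannot change the worst-case order.
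\end{exam}

\subsection{A Weak Phase Reference}
\begin{exam}
The simplest form of the mechanism has $r=1$. A photon occupies $m$ modes in superposition with the vacuum. Suppose, as an idealization, that the one-photon block $B$ is known, while the $m$ coherences $Z$ with the vacuum are seen in white noise of variance $s^2$. Least squares has mean-square error $ms^2$. Positivity gives $Z^\dagger Z\le B$, so the part of $Z$ outside the top $k$ eigenvectors of $B$ has squared norm at most $1/k$. Keeping only those directions gives mean-square error at most $ks^2+1/k$. For $m=10^4$, $s=10^{-2}$ and $k=100$, the error falls from $1$ to at most $0.02$ for every state.
\end{exam}

\section{Conclusions}\label{s6}
Over all measurements, the largest worst-case saving from regularization is of order $(1+\eps^2d)^2$, and it is of order $(1+\eps^2d)^4$ with adaptivity. Subject to Hypothesis~\ref{h1}, no efficient method realizes the available saving for every POVM. Two questions remain open: a formula for $N(E,\eps)$ for each individual POVM when $\eps\gg d^{-1/2}$, and the corresponding theory for the mean-square error.

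\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1\quad Proof of Propositions \ref{p1} and \ref{p2}}
Let $E$ be a complete mixture. Call $(\Delta_o)\subset\Hz$ a dual frame if $\sum_o\tr(E_oX)\Delta_o=X$ on $\Hz$. It defines the unbiased estimate $\widehat\rho=I/d+\sum_o(y_o-p_o(I/d))\Delta_o$. Put
\[
J(\Delta,\sigma)=\min_{\tau\in\St_+,\,Y\in\Hz}\sum_op_o(\sigma)\|\Delta_o-Y\|_\tau^2 .
\]
For any $\rho$, the state $\sigma=(\rho+I/d)/2$ has $p_o(\rho)\le2p_o(\sigma)$. Hence $\E\|\widehat\rho-\rho\|_1\le(2J(\Delta,\sigma)/n)^{1/2}$.

The function $J$ is concave and upper semicontinuous in $\sigma$. It is convex in $\Delta$, because \eqref{bures} is jointly convex in $(X,\tau)$. By the Gauss--Markov theorem, the least covariance under $\sigma$ is $\sum_iX_i\otimes X_i$ for an $F_{E,\sigma}$-orthonormal basis, and it is attained by
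\begin{equation}\label{gm}
\Delta_o=\sum_i\frac{\tr E_oX_i}{p_o(\sigma)}X_i .
\end{equation}
Thus $\min_\Delta J=\nu(F_{E,\sigma})^2$. This is concave and upper semicontinuous in $\sigma$, and it is convex in the mixture weights by Lemma~\ref{lbasis}. The minimax theorem \cite{fan} requires compactness only of $\St_+$. Applying it twice gives
\[
\inf_E\inf_\Delta\max_\sigma J=\inf_E\max_\sigma\nu(F_{E,\sigma})^2=\Gamma(\M)^2,
\]
which proves Proposition~\ref{p1}.

For Proposition~\ref{p2}, first add $(1-\tr\widehat\rho)I/d$ to the estimate. The error is now at most $2\eps$. Let $\Phi:\Hz\to\Hz$ be the linear part of $\rho\mapsto\E_\rho\widehat\rho$. Every $X\in\Hz$ with $\|X\|_1=2$ is a difference of two states, so $\|\Phi X-X\|_1\le4\eps\le1$. Therefore $\Phi^{-1}$ has norm at most $2$ for the trace norm. The estimate $I/d+\Phi^{-1}(\widehat\rho-\E_{I/d}\widehat\rho)$ is unbiased. Its error is $\Phi^{-1}(\widehat\rho-\E_\rho\widehat\rho)$, whose expected norm is at most $8\eps$. \qed

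\subsection*{A.2\quad Proof of Theorem \ref{t1} and the General Bounds in Theorem \ref{t3}}
Let $\kappa=1$ for a single POVM and $\kappa=2$ for a family. Set
\[
b=32\eps,\qquad k=704\,b^2d^2,\qquad j=\frac1{8b^2}\ge1,\qquad h=\max\{1,2k/j\}\le C(1+\eps^2d)^2 .
\]
Fix $\sigma\in\St_+$. The forms $F_{E,\sigma}$ are bounded, since $|\tr E_oX|\le2d\|X\|_\infty p_o(\sigma)$. Let $F$ minimize $\nu$ over their closed convex hull, so that $\nu:=\nu(F)$ equals the infimum over mixtures. It suffices to prove that
\begin{equation}\label{assume}
\nu^2\ge2^{13}nb^2h^\kappa
\end{equation}
implies $R_n\ge2\eps$. Indeed, $R_n\le\eps$ then forces $\Gamma^2\le2^{13}nb^2h^\kappa$, and Proposition~\ref{p1} gives the statements about $N^\lin$.

Take $\tau,X_i,a_i,L_i$ from Lemma~\ref{lbasis}. They satisfy
\begin{equation}\label{opt}
\sum_ia_i^2=\nu^2,\qquad\sum_iL_i^2\le2\nu^2I,\qquad\sum_ia_i^2F_{E,\sigma}(X_i)\le\nu^2\quad(E\in\M).
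\end{equation}
Call $i$ \emph{light} if $a_i^2\le\nu^2/k$, and \emph{heavy} otherwise. One of the two classes, say $S$, has $a_S^2:=\sum_{i\in S}a_i^2\ge\nu^2/2$. Put $t=b/a_S$, so that $t^2\le2b^2/\nu^2$. For independent uniform signs $\xi_i$, Lemma~\ref{lknown}(a) with the matrices $L_i/(\sqrt2\nu)$ gives
\begin{equation}\label{large}
\E\Big\|t\sum_{i\in S}\xi_iX_i\Big\|_1\ge\frac{t\,a_S^2}{\sqrt6\,\nu}\ge\frac b4 .
\end{equation}
In each case we verify conditions (i)--(iii) of Lemma~\ref{lcube}, which yields $R_n\ge b/16=2\eps$.

\emph{The light case.} Take $Y_i=tX_i$ for $i\in S$. Condition (i) is \eqref{large}. By \eqref{opt} and \eqref{assume}, the left side of (ii) is at most $nt^4\nu^2\le2^{-11}b^2$.

For (iii), put $V_i=\tau^{1/2}L_i$ and $V=\sum_{i\in S}\xi_iV_i$. Since $\operatorname{Re}\tr V_i^\dagger V_l=a_i^2\delta_{il}$, Bessel's inequality gives
\[
\sum_{i\in S}(\operatorname{Re}u^\dagger V_iv)^2\le\nu^2/k
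\]
for unit vectors $u,v$. Apply Hoeffding's inequality to the at most $9^{4d}$ pairs from a $1/4$-net of the unit sphere. With probability at least $63/64$ we get $\|V\|_\infty^2\le88d\nu^2/k$, and hence $t^2\|V\|_\infty^2\le1/(4d)$. Expanding $(\tau^{1/2}/2+tV)^\dagger(\tau^{1/2}/2+tV)\ge0$ then gives
\[
\sum_{i\in S}\xi_iY_i=\frac t2(\tau^{1/2}V+V^\dagger\tau^{1/2})\ge-\frac\tau4-\frac I{4d},
\]
which is (iii).

\emph{The heavy case.} We merge the directions into a few groups. Each $i\in S$ with $a_i^2\ge\nu^2/j$ forms its own group. Collect the other indices of $S$ greedily, closing a group as soon as its sum of $a_i^2$ reaches $\nu^2/j$. This gives at most $j+1\le2j$ groups $S_l$. A group with several members has sum at most $2\nu^2/j$, and each member has $a_i^2>\nu^2/k$. Hence every group satisfies
\[
|S_l|\le h,\qquad\Big(\sum_{i\in S_l}a_i^2\Big)\Big(\sum_{i\in S_l}a_i^{-2}\Big)\le h^2 .
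\]
Take $Y_l=t\sum_{i\in S_l}\omega_iX_i$ and $b_l=\|Y_l\|_\tau$. By averaging \eqref{large}, the signs $\omega_i$ can be fixed so that (i) holds. Since $\sum_l\|Y_l\|_1\le\sqrt{2j}\,b=1/2$, condition (iii) holds for any $\Omega\ge\sum_l(Y_l^2)^{1/2}$ of trace $1/2$.

For a single POVM, $F_{E,\sigma}(Y_l)=t^2|S_l|\le t^2h$, and (ii) follows from \eqref{assume}. For a family, the Cauchy--Schwarz inequality gives
\[
b_l^2F_{E,\sigma}(Y_l)\le t^4h^2\sum_{i\in S_l}a_i^2F_{E,\sigma}(X_i).
\]
Summing over $l$ and using \eqref{opt} and \eqref{assume} again gives (ii). \qed

\subsection*{A.3\quad Proof of Theorem \ref{t2} and Sharpness in Theorem \ref{t3}}
Both claims are trivial when $\eps^2d$ is bounded, because $N^\lin\ge N$. Otherwise take $r=\lfloor c_1\eps^2d\rfloor\ge1$ in Section~\ref{s32}, with $c_1$ a small absolute constant. Let $\M$ consist of the strong tests and the weak tests along all unit vectors. Then $E$ is a mixture of $\M$. We show that, for small enough $\eta$,
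\begin{equation}\label{three}
N(E,\eps)\le\frac{CmD}{\eta^2\eps^2},\qquad
N(\M,\eps)\le\frac{Cm^2}{r\eta^2\eps^2},\qquad
N^\lin(\M,\eps)\ge\frac{c\,rD^2}{\eta^2\eps^2}.
\end{equation}
Since $D\asymp rm$ and $N^\lin(E,\eps)\ge N^\lin(\M,\eps)$, the two ratios are at least $cr^2$ and $cr^4$, as required.

\emph{First stage.} The strong tests give a trace-one estimate $\widetilde\rho$ with $\E\|\widetilde\rho-\rho_\perp\|_2^2\le Cd^4/n$. Put $\zeta=\eps/(10d)$. For $n\ge\eta^{-2}$ and small $\eta$, we have $\|\widetilde\rho-\rho_\perp\|_2\le\zeta$ except with probability $\eps/10$. On that event,
\begin{equation}\label{prime}
\rho'=\widetilde\rho+\zeta I+\Lambda(x)\ge0,\qquad\tr\rho'\le2,
\end{equation}
and $\rho'$ is known except for $x$. We use the blocks of $\rho'$ in \eqref{est}. The final output is a state nearest in trace norm to $\widetilde\rho+\Lambda(\widehat x)$. This last step at most doubles the error and caps it at $2$.

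\emph{Second stage.} By Lemma~\ref{lloc}, $P$ has rank at most $m/r$ and $|(I-P)(x-x^*)|^2\le C/m$. Also $\|\Lambda(v)\|_1\le2\sqrt r\,|v|$. Under $E$, the unbiased estimate $\widehat x^{\rm LS}$ has covariance at most $CD(n\eta^2)^{-1}I$. Therefore
\[
\E\|\Lambda(\widehat x-x)\|_1\le C\sqrt{r/m}+C\sqrt{mD/(n\eta^2)} .
\]
For small $c_1$ this gives the first bound in \eqref{three}. An adaptive rule instead divides the second half of the copies among weak tests along an orthonormal basis of the range of $P$. Each coordinate then has variance at most $Cm/(rn\eta^2)$, which gives the second bound.

\emph{Linear estimates.} Suppose $R_n^\lin(\M)\le\eps$. By Proposition~\ref{p2}, some mixture has an unbiased linear estimate with error at most $9\eps$. It has the form $n^{-1}\sum_l(K_{t_l}+\xi_l\Delta_{t_l})$, where $t_l$ is the test used on copy $l$ and $\xi_l=\pm1$ is its outcome. At $\rho=I/d$ the outcomes are uniform and independent of the tests. Reversing all signs and using convexity gives
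\[
9\eps\ge\E\Big\|n^{-1}\sum_l\xi_l\Delta_{t_l}\Big\|_1 .
\]

Let $v_t$ be the direction of test $t$, with $v_t=0$ for strong tests. Unbiasedness implies $\eta\,\E[\ip{v_t}u\Delta_t]=\Lambda(u)$ for all $u$. The matrix $\E v_tv_t^\top$ has trace at most one, so its spectral projector $P_0$ for eigenvalues at most $2/D$ has rank at least $D/2$. Put $A_t=\Lambda(P_0v_t)$. Using Lemma~\ref{lG}(b), we get
\[
\E\tr\Delta_tA_t=\frac{2\operatorname{rank}P_0}\eta\ge\frac D\eta,\qquad
\E A_t^2\le\frac2D\sum_a\Lambda(e_a)^2\le\frac CrI .
\]
Let $\lambda^2=1+\|\sum_lA_{t_l}^2\|_\infty$. Since $\|A_t^2\|_2^2\le2$, bounding the fluctuations in Frobenius norm gives
\[
\E[\lambda^2\mid t_1]\le2+Cn/r+\sqrt{2n}\le C(n/r+r).
\]
Apply Lemma~\ref{lknown}(a) conditionally on the tests, with the matrices $A_{t_l}/\lambda$. Jensen's inequality, conditionally on $t_1$, then yields
\[
9\eps\ge\frac1{\sqrt3}\,\E\frac{|\tr\Delta_{t_1}A_{t_1}|}\lambda\ge\frac{cD}{\eta\sqrt{n/r+r}} .
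\]
For small $\eta$ this is the third bound in \eqref{three}. \qed

\subsection*{A.4\quad Proof of Proposition \ref{p3} and Remark \ref{rclass}}
Since $\tr F^{-1}$ is convex, averaging over the group lets us restrict to invariant mixtures. Take the frame \eqref{gm} at $\sigma=I/d$. The matrix $\sum_o\|\Delta_o\|_2^2E_o$ commutes with the group, so it equals $(\tr F^{-1})I$ by Schur's lemma. The error is therefore at most $(d\tr F^{-1}/n)^{1/2}$ for every state, which gives the upper bound.

For the lower bound take $\sigma=\tau=I/d$, and let $F$ be an invariant minimizer of $\tr F^{-1}$ over the closed convex hull. Choose $X_i$ to be $F$-orthonormal and $\tau$-orthogonal, so that $L_i=dX_i$. Then \eqref{opt} holds with $\nu=\Gamma_0$. Its second relation follows from Schur's lemma, and its third from optimality of $F$ as in Lemma~\ref{lbasis}.

Take $b=32\eps$ and $Y_i=bX_i/\nu$ for all $i$. If $\nu^2\ge2^{13}nb^2$, conditions (i) and (ii) of Lemma~\ref{lcube} hold as in A.2. Since $X_i=\tau^{1/2}L_i\tau^{1/2}$, Lemma~\ref{lknown}(b) gives
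\[
\sum_i\xi_iY_i\ge-2b\sqrt{\log(64d)}\,\tau\ge-\tau/2
\]
with probability at least $63/64$. This is (iii), so $R_n\ge2\eps$.

For diagonal states, restrict $\St$ and $\Hz$ to diagonal matrices in all definitions. Proposition~\ref{p1} and \eqref{opt} are unchanged, and $X_i=\tau^{1/2}L_i\tau^{1/2}$ holds automatically. The preceding paragraph then applies at every $\sigma\in\St_+$. \qed

\subsection*{A.5\quad Proof of Theorem \ref{t4}}
We nest the construction of Section~\ref{s32}, so that positivity forces a hidden vector to leave a quartic signal in the state. We may assume $\eps\le1/100$. Let $H$ be a large integer depending only on $\eps$, put $w=H^{-3/8}$, and let $D\to\infty$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $H$, whereas $c,C,C_1,C_2$ are absolute. Write $Y^\circ$ for the traceless part of $Y$.

\emph{The measurement.} Put $D_0=D$. For $i=1,2,3$ put $r_i=D_{i-1}$ and $m_i=Hr_i$, and let $\R^{D_i}$ be the space of real symmetric traceless $m_i\times m_i$ matrices. Draw $G_i:\R^{D_{i-1}}\to\R^{r_i\times m_i}$ as in Lemma~\ref{lG}. With probability at least $0.7$ all its conclusions hold for all three maps, and we work on that event.

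For $x=(x_0,x_1,x_2)$ with $x_i\in\R^{D_i}$, let $\Lambda(x)$ be block diagonal with five blocks. The first is $D^{-1/2}\diag(x_0,-x_0)$. For $i=1,2$ there are a \emph{lifting} block and a \emph{bounding} block, namely
\[
\frac1{\sqrt{r_i}}\begin{bmatrix}0&wG_i(x_{i-1})\\wG_i(x_{i-1})^\top&w^2x_i\end{bmatrix},\qquad
\frac1{\sqrt{m_{i+1}}}\begin{bmatrix}0&G_{i+1}(x_i)\\G_{i+1}(x_i)^\top&0\end{bmatrix}.
\]
Then $d=\Theta(D^4)$, $\|\Lambda(x)\|_2\ge|x|/\sqrt d$, and
\begin{equation}\label{loss}
\|\Lambda(x)\|_1\le C|x_0|+CH^{-1/4}(|x_1|+|x_2|).
\end{equation}

Decompose $\rho=\rho_\perp+\Lambda(x)$ orthogonally. Each coordinate of $x$ equals $\tr\rho O$ for some $O$ with $\|O\|_\infty\le\sqrt d$. Put
\[
\eta=d^{-10},\qquad\eta_0^2=\eta^2D_0,\qquad\eta_1^2=\eta^2D_1,\qquad\eta_2^2=\eta^2D_2D .
\]
The POVM $E$ picks one of four groups uniformly, and then a uniform test in that group. One group consists of the strong tests for $\Lambda$. For $i=0,1,2$, group $i$ consists of the tests of $\eta_iO$ for the coordinates of $x_i$.

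With $K/\eta^2$ copies, the unbiased estimate of each $x_i$ has covariance at most $(4/K)I$. For $|v|\le1$ and $\delta\le1$, Bernstein's inequality shows that the estimate of $\ip v{x_2}$ errs by more than $\delta$ with probability at most $2e^{-cKD\delta^2}$.

\emph{An optimal estimator needs only $O(\eta^{-2})$ copies.} Our estimator takes $O(1)$ steps. Each step uses $O(\eta^{-2})$ fresh copies and fails with arbitrarily small constant probability, so we may assume that none fails.

First obtain $\rho'$ as in \eqref{prime}. Apply Lemma~\ref{lloc} to its two bounding blocks, and estimate the at most $H$ remaining coordinates directly. This gives $\bar x_1,\bar x_2$ with $|\bar x_i-x_i|\le C$.

Say that $x_i$ can be \emph{probed with accuracy $\delta$} if, for any list of at most $5^D$ vectors $v$ with $|v|\le1$, all the numbers $\ip v{x_i}$ can be estimated within $\delta$ in $O(1)$ steps. By a union bound, $x_2$ can be probed with accuracy $H^{-1/4}$. We claim that, for $i=1,2$,
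\begin{equation}\label{claim}
\text{accuracy $\delta$ for $x_i$ implies accuracy $C(\delta+H^{-1/4})^{1/2}$ for $x_{i-1}$.}
\end{equation}
The proof is an energy decrement argument, as in weak regularity \cite{fk}.

Drop the index $i$ from $r,m,G$. The $i$th lifting block of $\rho'$ has blocks $A$, $Z=Z_0+wG(x_{i-1})/\sqrt r$ and $B=B_0+w^2x_i/\sqrt r$, where $Z_0,B_0$ are known. Maintain a guess $z$ with $|z-x_i|\le C$, starting from $\bar x_i$. The matrix $\widehat B=B_0+w^2z/\sqrt r$ has
\[
\|\widehat B\|_1\le2+CH^{-1/4}\le3 .
\]
Its spectral projector $\Pi$ for eigenvalues above $3/(c_0m)$ thus has rank at most $c_0m$. Let $Q$ be the matrix of the form $\|G(\cdot)\Pi^\perp\|_2^2$, and let $P$ be its spectral projector for eigenvalues at most $1/2$. By Lemma~\ref{lG}(a), $P$ has rank at most $H$.

For each listed $v$, put $S_v=G(Q^{-1}(I-P)v)\Pi^\perp$, with the inverse taken on the range of $I-P$. Then
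\[
\|S_v\|_2\le2,\qquad\|S_v\|_\infty\le C/\sqrt r,\qquad\operatorname{Re}\tr S_v^\dagger G(u)=\ip{(I-P)v}u\quad\text{for all }u .
\]
For a suitable $C_1$, the vector $f_v=\sqrt r\,(\operatorname{Re}S_v^\dagger S_v)^\circ/C_1$ has norm at most one. By \eqref{psd},
\[
|\tr S_v^\dagger Z|^2\le2\tr S_vBS_v^\dagger\le\frac{24}{c_0m}+\frac{2C_1w^2}r\ip{f_v}{x_i-z}.
\]
Multiply by $r/w^2$, and note that $\beta_v=(\sqrt r/w)\operatorname{Re}\tr S_v^\dagger Z_0$ is known. We obtain
\begin{equation}\label{key}
\big(\beta_v+\ip{(I-P)v}{x_{i-1}}\big)^2\le CH^{-1/4}+2C_1\ip{f_v}{x_i-z}.
\end{equation}

Now probe $x_i$ on the list $(f_v)$. Suppose every resulting estimate of $\ip{f_v}{x_i-z}$ is at most $2\delta$. Then \eqref{key}, together with a direct estimate of $Px_{i-1}$, gives the accuracy in \eqref{claim}. Otherwise we have found a $v$ with $\ip{f_v}{x_i-z}>\delta$. Replacing $z$ by $z+\delta f_v$ lowers $|x_i-z|^2$ by at least $\delta^2$, and we repeat with the new guess. This can happen only $C/\delta^2$ times, which proves \eqref{claim}.

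Two applications show that $x_0$ can be probed with accuracy $CH^{-1/16}$. The unit sphere of $\R^D$ has a $1/2$-net of size at most $5^D$. Any vector consistent with the estimates on this net is within $CH^{-1/16}$ of $x_0$. By \eqref{loss}, for large $H$ and $D$,
\begin{equation}\label{stat}
N(E,\eps)\le K_0/\eta^2,\qquad K_0=O(1).
\end{equation}

\emph{The hard states.} For $g\in\{\pm D^{-1/2}\}^D$ put
\[
x_0=g,\qquad x_i=\sqrt{r_i}\,\big(G_i(x_{i-1})^\top G_i(x_{i-1})\big)^\circ\quad(i=1,2).
\]
By Lemma~\ref{lG}(c), $|x_i|\le C$. Let $\Omega$ equal $I/D$ on the first block, and $C_2\diag(I_r/r,I_m/m)$ on each other block, of size $r+m$.

For large $C_2$ we have $\Omega+\Lambda(x)\ge0$. This is immediate on the first block, and it follows from Lemma~\ref{lG}(c) on the bounding blocks. On a lifting block, with $G=G_i(x_{i-1})$, the sum dominates $[I/\sqrt r,\ wG]^\top[I/\sqrt r,\ wG]$ once $C_2\ge\max\{1,|x_{i-1}|^2\}$.

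With $T_0=\tr\Omega=2+8C_2$, the matrix $\rho_g=(\Omega+\Lambda(x))/T_0$ is a state. Since $\Omega$ is orthogonal to the range of $\Lambda$, the strong tests have a known distribution that does not depend on $g$. Set $\eps_1=1/(40T_0)$.

\emph{The reduction.} Suppose an algorithm as in the theorem exists. Take $K=K_0d^{1/8-a}=\Theta(D^{1/2-4a})$ and $n=\lceil K/\eta^2\rceil$. Given an instance $\mathbf T$ of Hypothesis~\ref{h1}, we draw $E$ and simulate $n$ of its outcomes on $\rho_g$. We assume $g_1>0$, which has probability $1/2$.

We use Gaussian cloning, a standard device in such reductions \cite{bb}. Suppose $Y\sim\mathcal N(\mu,s^2)$ and $\chi_1,\dots,\chi_\ell\sim\mathcal N(0,\ell s^2)$ are independent, and let $\bar\chi$ be the average of the $\chi_l$. Then the variables $Y+\chi_l-\bar\chi$ are independent and $\mathcal N(\mu,\ell s^2)$.

From three clones of $\mathbf T$, form respectively
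\[
\sum_{i,j}\mathbf T_{iijj\cdot},\qquad\sqrt D\sum_i\mathbf T_{1ii\cdot\cdot},\qquad\sqrt D\,\mathbf T_{1\cdot\cdot\cdot\cdot}.
\]
These are independent observations of $g$, $g^{\otimes2}$ and $g^{\otimes4}$ in white noise. The variance is $3D^{-1/2+2a}$ for the first two and $3D^{-3/2+2a}$ for the third. By Lemma~\ref{lG}(d), $x_1$ and $x_2$ are images of $g^{\otimes2}$ and $g^{\otimes4}$ under known linear maps of norm $O(\log^{3/2}D)$. We therefore have Gaussian observations of $x_0$ and $x_1$ with covariance norm $o(1/K)$, and of $x_2$ with covariance norm $o(1/(KD))$.

Draw the $n$ test labels. With probability $1-o(1)$, each test in group $i$ occurs at most $n_i=\lceil n/(2D_i)\rceil$ times. The quantity $2/(\pi\eta_i^2n_i)$ is $\Theta(1/K)$ for $i=0,1$ and $\Theta(1/(KD))$ for $i=2$. We can thus add noise to obtain $x_i/T_0$ in white noise of exactly that variance. Clone each coordinate $n_i$ times and take signs.

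For a coordinate of value $\mu$, the signs are independent with mean $\eta_i\mu+O(\eta_i^3)$. The simulated data are therefore within total variation $O(n\max_i\eta_i^3)+o(1)=o(1)$ of real data.

By \eqref{stat} and Markov's inequality, the algorithm returns an estimate within $10\eps_1$ of $\rho_g$ with probability at least $0.9-o(1)$. The first $D$ diagonal entries of $\rho_g$ are $0$ or $2/(DT_0)$, according to the signs of $g$. Thresholding those entries of the estimate gets at most $10\eps_1T_0D=D/4$ signs wrong, so it gives correlation at least $1/2$. The overall success probability is at least $0.5\cdot0.7\cdot0.9-o(1)>1/4$, contrary to Hypothesis~\ref{h1}. \qed

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
Throughout, $\xi_i$ are independent uniform signs. The first lemma quotes two known inequalities. Part (a) is the noncommutative Khintchine inequality of Lust-Piquard and Pisier, with the constant from \cite{hm}. Part (b) is from \cite{tropp}.

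\begin{lem}\label{lknown}
Let $X_i,A_i$ be Hermitian $d\times d$ matrices with $\sum_iA_i^2\le I$. Then

(a) $\E\|\sum_i\xi_iX_i\|_1\ge3^{-1/2}\sum_i|\tr A_iX_i|$;

(b) $\mathbb P\big(\lambda_{\max}(\sum_i\xi_iA_i)\ge u\big)\le de^{-u^2/2}$ for $u\ge0$.
\end{lem}

\begin{lem}\label{lbasis}
Let $F$ be positive definite and let $\tau$ attain $\nu=\nu(F)$. Choose an $F$-orthonormal and $\tau$-orthogonal basis $X_i$. Put $a_i=\|X_i\|_\tau$, and let $L_i$ solve $\tau L_i+L_i\tau=2X_i$. Then
\[
\tr L_iX_l=a_i^2\delta_{il},\qquad\sum_iL_i^2\le2\nu^2I .
\]
If $F$ minimizes $\nu$ on a convex set of forms, then $\sum_ia_i^2F'(X_i)\le\nu^2$ for all $F'$ in that set. Moreover, $\nu$ is convex on positive definite forms.
\end{lem}
\begin{proof}
The first identity restates $\tau$-orthogonality. The derivative of $\sum_i\|X_i\|_\tau^2$ in the direction $\tau'-\tau$ is $-\tr(\tau'-\tau)\sum_iL_i^2$. Optimality therefore gives
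\begin{equation}\label{fo}
\tr\tau'\sum_iL_i^2\le\nu^2\qquad(\tau'\in\St_+).
\end{equation}
Taking $\tau'=(uu^\dagger+I/d)/2$ for unit vectors $u$ gives the operator bound. With $\tau$ fixed, the derivative of the same sum as the form moves from $F$ towards $F'$ is $\sum_ia_i^2(1-F'(X_i))$. It is nonnegative at a minimizer, as in the equivalence theorem of optimal design.

For convexity, let $Y_l$ be an orthonormal basis for another positive definite form $F'$, and put $M_{il}=\tr L_iY_l$. Rotate this basis so that $\tr M=\|M\|_1$. The Cauchy--Schwarz inequality and \eqref{fo} give $\|M\|_1\le\nu\,\nu(F')$. In the basis $X_i$ we have $(MM^\top)^{-1}=\diag(a_i^{-2})F'\diag(a_i^{-2})$. Since $\tr K^{-1/2}\ge\sum_iK_{ii}^{-1/2}$ for $K>0$, it follows that
\[
\nu(F')\ge\nu^{-1}\sum_ia_i^2F'(X_i)^{-1/2}.
\]
The right side is convex in $F'$, and equality holds at $F'=F$. Hence $\nu$ is a supremum of convex functions.
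\end{proof}

The next lemma is a version of Assouad's method. Hypercubes along poorly measured directions were used for tomography in \cite{acharya}.

\begin{lem}\label{lcube}
Let $\sigma,\tau\in\St_+$ and let $Y_l\in\Hz$ be $\tau$-orthogonal. Put $b_l=\|Y_l\|_\tau$, $b^2=\sum_lb_l^2$ and $Y(\xi)=\sum_l\xi_lY_l$. Suppose that

(i) $\E\|Y(\xi)\|_1\ge b/4$;

(ii) $n\sum_lb_l^2F_{E,\sigma}(Y_l)\le2^{-11}b^2$ for all $E\in\M$;

(iii) for some $\Omega\ge0$ of trace $1/2$, $\mathbb P(Y(\xi)\ge-\Omega)\ge63/64$.

\noindent Then $R_n(\M)\ge b/16$.
\end{lem}
\begin{proof}
Put $\rho_\xi=\sigma/2+\Omega+Y(\xi)$. Call $\xi$ good if $Y(\xi)\ge-\Omega$. In that case $\rho_\xi$ is a state and $\rho_\xi\ge\sigma/2$.

For each $E$, project $(\tr E_o\rho_\xi)_o$ onto the convex set of probability vectors $q$ with $q_o\ge p_o(\sigma)/2$, using the Euclidean norm with weights $1/p_o(\sigma)$. Call the result $q_\xi$. For good $\xi$ it is the true outcome distribution. Let $\xi^l$ be $\xi$ with sign $l$ reversed. Projections are contractions, so
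\[
\mathrm{KL}(q_\xi\|q_{\xi^l})\le\chi^2(q_\xi\|q_{\xi^l})\le8F_{E,\sigma}(Y_l).
\]

Run any strategy of worst-case error $R$ on outcomes drawn from $q_\xi$, and let $P_\xi$ be the law of its record. The chain rule and (ii) give $\sum_lb_l^2\,\mathrm{KL}(P_\xi\|P_{\xi^l})\le2^{-8}b^2$. Let $\widehat\xi$ be the posterior mean of $\xi$, and let $P_\pm$ be the law of the record given $\xi_l=\pm1$. By convexity of the squared Hellinger distance,
\[
\E\widehat\xi_l^{\,2}=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int(\sqrt{P_+}-\sqrt{P_-})^2\le\E_\xi\mathrm{KL}(P_\xi\|P_{\xi^l}).
\]
Hence $\E\|Y(\widehat\xi)\|_1\le(\sum_lb_l^2\,\E\widehat\xi_l^{\,2})^{1/2}\le b/16$.

Let $\xi'$ be a conditionally independent draw from the posterior. Both $\xi$ and $\xi'$ are good except with probability $1/32$, and always $\|Y(\xi)-Y(\xi')\|_1\le2b$. The triangle inequality through the estimate, followed by Jensen's inequality, gives
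\[
2R+\frac b{16}\ge\E\|Y(\xi)-Y(\xi')\|_1\ge\E\|Y(\xi)-Y(\widehat\xi)\|_1\ge\frac b4-\frac b{16}.\qedhere
\]
\end{proof}

\begin{lem}\label{lG}
There is an absolute $c_0>0$ with the following property. Let $r\le m$ and $1\le D\le c_0rm$. Let $\mathbf G:\R^D\to\R^{r\times m}$ have independent standard normal entries, and put $G=\mathbf G(\mathbf G^\top\mathbf G)^{-1/2}$. With probability at least $0.9$:

(a) for every projector $\Pi$ on $\mathbb C^m$ of rank at most $c_0m$, the form $\|G(x)\Pi\|_2^2$ has at most $m/r$ eigenvalues that are at least $1/2$;

(b) $\sum_aG(e_a)G(e_a)^\top$ and $\sum_aG(e_a)^\top G(e_a)$ have operator norm at most $CD/r$;

(c) if $D\le m$, then $\|G(x)\|_\infty\le C|x|/\sqrt r$ for all $x$;

(d) if $D\le m$, the linear map $x\otimes x'\mapsto(G(x)^\top G(x'))^\circ$ has Euclidean operator norm at most $C\sqrt{\log(2m)/r}$.
\end{lem}
\begin{proof}
We use standard facts from \cite{ds}. A standard Gaussian $p\times q$ matrix has expected norm at most $\sqrt p+\sqrt q$. For $p\ge q$, its least singular value is below $\sqrt p-\sqrt q-u$ with probability at most $e^{-u^2/2}$. Lipschitz functions of its entries are subgaussian. For small $c_0$ it follows that, with probability at least $0.99$,
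\begin{equation}\label{smin}
\|(\mathbf G^\top\mathbf G)^{-1/2}\|_\infty\le2/\sqrt{rm}.
\end{equation}
In each part we bound an expectation for $\mathbf G$. Markov's inequality and \eqref{smin} then transfer the bound to $G$.

(a) Let $j=\lceil m/r\rceil$. For $V=(v_1,\dots,v_j)\in\R^{D\times j}$, consider the seminorm
\[
\phi(V)=\max_\Pi\Big(\sum_l\|\mathbf G(v_l)\Pi\|_2^2\Big)^{1/2}.
\]
If $\|V\|_\infty\le1$, stacking the $\mathbf G(v_l)$ gives a Gaussian $jr\times m$ matrix with covariance at most $I$. Hence $\E\phi(V)\le\sqrt{c_0m}(\sqrt{jr}+\sqrt m)\le2\sqrt{c_0jrm}$. Also $\phi(V)$ is $1$-Lipschitz in $\mathbf G$. A $1/2$-net of size $5^{Dj}$ gives
\[
\E\max_{\|V\|_\infty\le1}\phi(V)\le2\big(2\sqrt{c_0jrm}+\sqrt{2Dj\log5}\big)\le8\sqrt{c_0jrm}.
\]
Thus $\sum_l\|G(x_l)\Pi\|_2^2\le Cc_0j<j/2$ for all orthonormal $x_1,\dots,x_j$ and all $\Pi$. At most $j-1$ eigenvalues can therefore reach $1/2$.

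(b) The two sums for $\mathbf G$ are Gram matrices of standard Gaussian matrices of sizes $r\times Dm$ and $Dr\times m$. Their expected norms are at most $CDm$.

(c) The net argument of (a) gives $\E\max_{|x|\le1}\|\mathbf G(x)\|_\infty\le C(\sqrt m+\sqrt D)$.

(d) Before the trace is removed, the map for $\mathbf G$ is $Y\mapsto\sum_{i\le r}W_i^\top YW_i$, with independent standard Gaussian $D\times m$ matrices $W_i$. Its mean $Y\mapsto r(\tr Y)I$ has no traceless part. The $r$ centered summands have mean-square norm at most $Cm^2$. Symmetrization and Lemma~\ref{lknown}(b), applied to Hermitian dilations, bound the expected norm of their sum by $Cm\sqrt{r\log(2m)}$.
\end{proof}

\begin{lem}\label{lloc}
Suppose $\left[\begin{smallmatrix}A&Z\\Z^\dagger&B\end{smallmatrix}\right]\ge0$ has trace at most $2$. Then, for every $r\times m$ matrix $S$,
\begin{equation}\label{psd}
|\tr S^\dagger Z|^2\le2\tr SBS^\dagger .
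\end{equation}
Suppose also that $Z=Z_0+G(x)$, where $G$ satisfies Lemma~\ref{lG}(a). Then the $P$ and $x^*$ of Section~\ref{s32}, computed from $B$ and $Z_0$, satisfy
\[
\operatorname{rank}P\le m/r,\qquad|(I-P)(x-x^*)|^2\le8/(c_0m).
\]
\end{lem}
\begin{proof}
Positivity gives $Z=A^{1/2}KB^{1/2}$ with $\|K\|_\infty\le1$. Since $\tr A\le2$, \eqref{psd} follows from the Cauchy--Schwarz inequality. The same factorization gives $\|Z\Pi^\perp\|_2^2\le4/(c_0m)$.

The projector $\Pi$ has rank at most $c_0m$. Since $\|G(u)\Pi^\perp\|_2^2=|u|^2-\|G(u)\Pi\|_2^2$, Lemma~\ref{lG}(a) bounds the rank of $P$. Finally, the least squares property of $x^*$ gives
\[
\tfrac12|(I-P)(x-x^*)|^2\le\|G(x-x^*)\Pi^\perp\|_2^2\le\|Z\Pi^\perp\|_2^2 .\qedhere
\]
\end{proof}

\end{document}
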